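\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Sam}{\mathbb{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\fs}{f^\star}
\newcommand{\xs}{x^\star}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\DeclareMathOperator{\Prob}{Prob}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{A Simpler Convergence Proof for\\ Communication-Efficient Distributed SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed SGD with unbiased compression forgets its starting point exponentially fast and averages out noise at the rate $1/T$, with no logarithmic loss. This theorem of Horv\'ath and Richt\'arik is the basis of their case against error feedback. Its proof treats short and long runs separately and, for long runs, joins a constant-stepsize analysis to a decreasing-stepsize analysis. We give a self-contained proof with no phases, no restart and no estimates of sums of weights. The function gap and the distance to the solution are dominated together by one deterministic sequence, and one telescoping sum for that sequence gives both terms of the rate. The constants drop from $64$ and $36$ to $4$ and $16$, and a single schedule works for all $T$. The argument also covers unknown noise levels and partial participation.
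\end{abstract}

\section{Introduction}

Suppose that $n$ workers cooperate to solve
\begin{equation}
\min_{x\in\R^d} f(x)\eqdef \frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where the differentiable loss $f_i$ is accessible only to worker $i$. In Distributed Compressed SGD (DCSGD), the workers save bandwidth by compressing their stochastic gradients before these are averaged. The main convergence theorem of \citet[Theorem~2]{hr} bounds the error of DCSGD with any unbiased compressor by an exponentially decaying term plus a noise term of order $1/T$. This note gives a simpler proof of that theorem.

\medskip\noindent\textbf{The Two-Phase Argument.}
A routine computation reduces the theorem to the recursion
\begin{equation}\label{eq:rec}
r^{k+1}+\eta^k s^k\le(1-\mu\eta^k)r^k+c(\eta^k)^2,\qquad 0<\eta^k\le 1/\ell,
\end{equation}
where $r^k$ is the expected squared distance to the solution and $s^k$ is the expected function gap. The difficulty is to solve \eqref{eq:rec} without losing a logarithm. Horv\'ath and Richt\'arik follow \citet[Lemma~3]{stich}, whose argument is the simplest earlier one we know for the full statement. It has four parts:
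\begin{enumerate}
\item an exponentially weighted estimate for $T\le\ell/\mu$;
\item for larger $T$, a distance estimate for $T/2$ constant steps;
\item a polynomially weighted estimate for decreasing steps, after \citet{lsb};
\item a restart estimate that feeds the second part into the third.
\end{enumerate}
Related analyses keep this structure. \citet{kr} drop $s^k$ but retain the two phases and the case distinction. \citet{lz} use three phases to bound the function gap of the last iterate, under different assumptions.

\medskip\noindent\textbf{Closest Earlier Work.}
We combine two existing ideas. The first is to average at the rate at which the distance contracts, so that both errors fit in one potential. This is the online averaging of \citet{km}, who use it for smooth strongly convex problems together with a restart.

The second is to compute the stepsize from a running upper bound on the error. \citet{yns} do this for the squared distance when the initial error is small enough that the cap on the stepsize is inactive. For the randomized Kaczmarz method, \citet{mm} use a rule of the same shape as ours. By comparison with a differential equation, they bound the squared distance in terms of the Lambert $W$ function. Our inequality \eqref{eq:sum} is a bound of that kind, left in implicit form. These two results do not control the term $s^k$ in \eqref{eq:rec}.

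\medskip\noindent\textbf{Contributions.}

$\bullet$ \textbf{A One-Phase Proof.} We apply the second idea to the potential supplied by the first. This replaces the four parts above with one comparison and one telescoping sum. No external result is used.

$\bullet$ \textbf{The Full Statement.} The assumptions, stepsize cap and exponent are those of \citet{hr}, and the constants are smaller. Their statement puts ``for all $T$'' after the choice of stepsizes, while their proof chooses stepsizes that depend on $T$ but not on the noise or the initial error. We obtain both versions.

$\bullet$ \textbf{Extensions.} Their partial participation theorem follows by changing two constants. For completeness, we also include their short verification of the induced compressor.

\section{Restarting is not Needed for Compressed SGD}

We begin with the setting of \citet{hr}, and then state the theorem.

\begin{definition}[Unbiased Compressor]
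For $\delta\ge1$, the class $\U(\delta)$ consists of the random maps $\cC\colon\R^d\to\R^d$ with $\E\,\cC(x)=x$ and $\E\norm{\cC(x)}^2\le\delta\norm{x}^2$ for every $x$.
\end{definition}

Such a map satisfies $\E\norm{\cC(x)-x}^2\le(\delta-1)\norm{x}^2$.

\medskip\noindent\textbf{The Method.}
In a round of DCSGD at the point $x$, worker $i$ draws a stochastic gradient $g_i$ and sends $\Delta_i=\cC(g_i)$. The master forms $\Delta=\frac1n\sum_i\Delta_i$. Starting from a given $x^0$, the iterates are
\[
x^{k+1}=x^k-\eta^k\Delta^k,
\]
where $\Delta^k$ comes from a fresh round at $x^k$. Given their gradients, the workers compress independently, as they implicitly do in the original proof.

The function $f$ has a unique minimizer $\xs$, with value $\fs$, and each $f_i$ has a finite minimum value $f_i^\star$. The following conditions hold at every $x\in\R^d$, with constants $\mu,L>0$ and $\sigma^2\ge0$.

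\begin{assumption}[$\mu$-quasi convexity]\label{a1}
$\langle\nabla f(x),x-\xs\rangle\ge f(x)-\fs+\frac\mu2\norm{x-\xs}^2$.
\end{assumption}

\begin{assumption}[unbiased gradients]\label{a2}
$\E\, g_i=\nabla f_i(x)$ for all $i$.
\end{assumption}

\begin{assumption}[expected smoothness]\label{a3}
For all $i$,
\[
\E\norm{g_i}^2\le2L(f_i(x)-f_i^\star)+\sigma^2,\qquad
\E\Big\|\frac1n\sum_{j=1}^n g_j\Big\|^2\le2L(f(x)-\fs)+\frac{\sigma^2}{n}.
\]
\end{assumption}

Throughout, we write
\[
\delta_n\eqdef1+\frac{\delta-1}{n},\quad
D\eqdef\frac{2L}{n}\sum_{i=1}^n(f_i(\xs)-f_i^\star),\quad
\ell\eqdef2\delta_nL,\quad
c\eqdef(\delta_n-1)D+\frac{\delta\sigma^2}{n}.
\]
Compression enters only through the next lemma, a variance computation that we share with the original proof.

\begin{lemma}\label{lem:moment}
If $\cC\in\U(\delta)$ and Assumptions~\ref{a2} and~\ref{a3} hold, then a round at any $x$ satisfies
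\begin{equation}\label{eq:moment}
\E\,\Delta=\nabla f(x),\qquad \E\norm{\Delta}^2\le\ell\,(f(x)-\fs)+c.
\end{equation}
\end{lemma}

Given weights $w^k\ge0$, put $W^T=\sum_{k=0}^Tw^k$. The output $\bar x^T$ is the iterate $x^k$ whose index $k\in\{0,\dots,T\}$ is drawn, independently of the run, with probability $w^k/W^T$.

\begin{theorem}[Convergence of DCSGD]\label{thm:main}
Suppose that $\cC\in\U(\delta)$ and Assumptions~\ref{a1}--\ref{a3} hold, and let $r^0=\norm{x^0-\xs}^2$. There are deterministic stepsizes $0<\eta^k\le\frac1{2\delta_nL}$ and weights $w^k>0$ such that, simultaneously for all $T\ge1$,
\begin{equation}\label{eq:main}
\E\big[f(\bar x^T)-\fs\big]+\mu\,\E\norm{x^T-\xs}^2
\le4\delta_nLr^0\exp\left[-\frac{\mu T}{4\delta_nL}\right]
+16\,\frac{(\delta_n-1)D+\delta\sigma^2/n}{\mu T}.
\end{equation}
\end{theorem}

Theorem~2 of \citet{hr} is this inequality with $64$ and $36$ in place of $4$ and $16$. All proofs are in the Appendix.

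\section{Error Envelope: Replacing Two Phases with One Sum}

This section gives the stepsizes and weights of Theorem~\ref{thm:main} and explains their roles.

\medskip\noindent\textbf{Construction.}
We define the stepsizes together with a deterministic sequence $B^k$, the \emph{envelope}:
\begin{equation}\label{eq:steps}
B^0=\ell r^0+\frac c\ell,\qquad
\eta^k=\frac1{\ell+2c/B^k},\qquad
B^{k+1}=(1-\mu\eta^k)B^k+\mu c(\eta^k)^2.
\end{equation}
We assume $B^0>0$. Otherwise $r^0=c=0$, the method stays at $\xs$ by \eqref{eq:moment}, and there is nothing to prove. The weights give each new iterate the share $\mu\eta^k$ of the total:
\begin{equation}\label{eq:weights}
w^0=W^0=1,\qquad W^k=\frac{W^{k-1}}{1-\mu\eta^k},\qquad w^k=\mu\eta^kW^k\qquad(k\ge1).
\end{equation}
The assumptions force $\mu\eta^k\le\frac12$, so these sequences are well defined and positive.

\medskip\noindent\textbf{Benefits of the Envelope.}
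With these weights, \eqref{eq:rec} says that the averaged function gap plus $\mu r^k$ obeys the recursion for $B^k$, with an inequality in place of the equality. It therefore stays below $B^k$, and the sums $W^T$ never need to be estimated.

With these stepsizes, the quantity $\ell\ln B^k-4c/B^k$ falls by at least $\mu$ in every round. Hence
\begin{equation}\label{eq:sum}
\mu T\le\ell\ln\frac{B^0}{B^T}+\frac{4c}{B^T}.
\end{equation}
One of the two summands is at least $\mu T/2$, and so
\begin{equation}\label{eq:max}
B^T\le\max\left\{B^0e^{-\mu T/(2\ell)},\ \frac{8c}{\mu T}\right\}.
\end{equation}
These are the two terms of the rate. We never have to locate the round at which noise begins to dominate.

\section{Extensions}

The proof of Theorem~\ref{thm:main} uses only Assumption~\ref{a1} and \eqref{eq:moment}, so it can be reused unchanged in the following settings.

\medskip\noindent\textbf{Unknown Noise and Initial Error.}
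The schedule \eqref{eq:steps} depends on $c$ and $r^0$ only through the ratio $c/B^0$. When the horizon is known, this ratio can be prescribed in advance. The resulting schedule needs the same information as the one in the original proof.

\begin{theorem}\label{thm:horizon}
In the setting of Theorem~\ref{thm:main}, fix $T\ge1$. Then \eqref{eq:main} holds at this $T$ for stepsizes $0<\eta^k\le1/\ell$ and positive weights that depend only on $\mu$, $\ell$ and $T$.
\end{theorem}

\noindent\textbf{Partial Participation.}
Suppose that only the workers in a random set $S\sim\Sam$ report, where $S$ is drawn in each round independently of all other randomness. Let $p_i=\Prob(i\in S)>0$ and $\mathbf P_{ij}=\Prob(i,j\in S)$. The master now uses $\Delta_\Sam=\sum_{i\in S}\Delta_i/(np_i)$. Take any $v\in\R^n$ with
\begin{equation}\label{eq:eso}
\mathbf P-pp^\top\preceq\mathrm{Diag}(p_1v_1,\dots,p_nv_n).
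\end{equation}
The left side is the covariance matrix of the indicators of the events $i\in S$. Thus any such $v$ is nonnegative, and $v_i=n(1-p_i)$ is admissible by Cauchy--Schwarz. The next result implies Theorem~5 of \citet{hr}.

\begin{theorem}\label{thm:partial}
Let $a_\Sam=\max_iv_i/p_i$ and $\delta_\Sam=\delta_n+\delta a_\Sam/n$. Under the hypotheses of Theorem~\ref{thm:main}, there are stepsizes $0<\eta^k\le\frac1{2\delta_\Sam L}$ and positive weights for which DCSGD with partial participation satisfies, for all $T\ge1$,
\[
\E\big[f(\bar x^T)-\fs\big]+\mu\,\E\norm{x^T-\xs}^2
\le4\delta_\Sam Lr^0\exp\left[-\frac{\mu T}{4\delta_\Sam L}\right]
+16\,\frac{(\delta_\Sam-1)D+(1+a_\Sam)\delta\sigma^2/n}{\mu T}.
\]
For a fixed $T$, they can instead be chosen to depend only on $\mu$, $\delta_\Sam L$ and $T$.
\end{theorem}

\noindent\textbf{Biased Compressors.}
All these bounds extend to compressors such as Top-$K$ through the induced compressor. We claim no novelty for this step.

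\begin{theorem}[{\citealp[Theorem~3]{hr}}]\label{thm:induced}
Suppose that $\E\norm{\cC_1(x)-x}^2\le(1-1/\delta_1)\norm{x}^2$ for all $x$, and let $\cC_2\in\U(\delta_2)$ be independent of $\cC_1$. Then $\cC(x)=\cC_1(x)+\cC_2(x-\cC_1(x))$ lies in $\U(\delta)$ for $\delta=\delta_2(1-1/\delta_1)+1/\delta_1$.
\end{theorem}

\section{Conclusion}

The exponential term and the $1/T$ term in the rate of DCSGD come from the two summands of the single inequality \eqref{eq:sum}. Once the stepsize follows an envelope of the combined error, they need no separate analyses. The argument applies to any gradient estimator satisfying \eqref{eq:moment}, so it can also replace the two-phase proof for ordinary SGD.

\appendix
\section*{Appendix}
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:moment}}

Unbiasedness follows by conditioning on the gradients. Averaging the first bound of Assumption~\ref{a3} over $i$ gives
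\begin{equation}\label{eq:local}
\frac1n\sum_i\E\norm{g_i}^2\le2L(f(x)-\fs)+D+\sigma^2.
\end{equation}
Given the gradients, the errors $\Delta_i-g_i$ are independent and centered. Therefore
\[
\E\norm{\Delta}^2
\le\E\Big\|\frac1n\sum_ig_i\Big\|^2+\frac{\delta-1}{n^2}\sum_i\E\norm{g_i}^2
\le2\delta_nL(f(x)-\fs)+(\delta_n-1)D+\frac{\delta\sigma^2}{n},
\]
where the last step uses \eqref{eq:local} and the second bound of Assumption~\ref{a3}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Use the stepsizes \eqref{eq:steps} and weights \eqref{eq:weights}. Write $r^k=\E\norm{x^k-\xs}^2$ and $s^k=\E[f(x^k)-\fs]$.

\medskip\noindent\textbf{One round.}
Expand the square and apply \eqref{eq:moment} and Assumption~\ref{a1}. For every $x$ and every $\eta>0$,
\[
\E\norm{x-\eta\Delta-\xs}^2+\eta(2-\eta\ell)(f(x)-\fs)\le(1-\mu\eta)\norm{x-\xs}^2+c\eta^2.
\]
Taking $\eta=2/\ell$ and $\norm{x}\to\infty$ shows that $\mu\le\ell/2$. Hence $B^k>0$ and $\mu\eta^k\le\frac12$ for all $k$. Taking $\eta=1/\ell$ and $x=x^0$ gives $s^0+\mu r^0\le B^0$. Taking $\eta=\eta^k\le1/\ell$ and $x=x^k$, and then the full expectation, gives \eqref{eq:rec}.

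\medskip\noindent\textbf{The error stays below the envelope.}
Let $\bar s^k=\E[f(\bar x^k)-\fs]$ for $k\ge0$, and put $\bar s^{-1}=s^0$. By \eqref{eq:weights}, $\bar s^k=(1-\mu\eta^k)\bar s^{k-1}+\mu\eta^ks^k$ for all $k\ge0$. So $\Phi^k\eqdef\bar s^{k-1}+\mu r^k$ satisfies
\[
\Phi^{k+1}=(1-\mu\eta^k)\bar s^{k-1}+\mu\big(r^{k+1}+\eta^ks^k\big)
\overset{\eqref{eq:rec}}{\le}(1-\mu\eta^k)\Phi^k+\mu c(\eta^k)^2.
\]
Since $\Phi^0\le B^0$, comparison with \eqref{eq:steps} gives $\Phi^k\le B^k$ for all $k$.

\medskip\noindent\textbf{The envelope decays.}
Fix $k$, and put $y=c/B^k$ and $q=1-B^{k+1}/B^k<1$. By \eqref{eq:steps},
\[
q=\mu\eta^k(1-y\eta^k)=\frac{\mu(\ell+y)}{(\ell+2y)^2}\ge\frac{\mu}{\ell+4y},
\]
because $(\ell+y)(\ell+4y)=(\ell+2y)^2+\ell y$. In particular, $B^{k+1}<B^k$. Using $q\le-\ln(1-q)$ and $q/B^k\le q/B^{k+1}=1/B^{k+1}-1/B^k$, we obtain
\[
\mu\le\ell q+\frac{4cq}{B^k}\le\ell\ln\frac{B^k}{B^{k+1}}+4c\left(\frac1{B^{k+1}}-\frac1{B^k}\right).
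\]
Summing over $k<T$ gives \eqref{eq:sum}, and hence \eqref{eq:max}.

Finally, $e^{-u}\le1/u$ for $u>0$ gives $\frac c\ell e^{-\mu T/(2\ell)}\le\frac{2c}{\mu T}$. Both entries of the maximum in \eqref{eq:max} are thus at most $\ell r^0e^{-\mu T/(2\ell)}+\frac{8c}{\mu T}$, and
\[
\bar s^T+\mu r^T\le\Phi^{T+1}+\Phi^T\le2B^T\le2\ell r^0e^{-\mu T/(2\ell)}+\frac{16c}{\mu T}.
\]
This is \eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{thm:horizon}}

Set
\[
\rho=\frac{\mu T}{8}e^{-\mu T/(2\ell)},\qquad \hat B^0=\max\{B^0,c/\rho\},\qquad \hat c=\rho\hat B^0,
\]
and run the recursions in \eqref{eq:steps} and \eqref{eq:weights} with $(\hat B^0,\hat c)$ in place of $(B^0,c)$. Scaling this pair by a positive number scales the envelope and leaves the stepsizes unchanged. The stepsizes and weights are therefore those generated by the pair $(1,\rho)$, and depend only on $\mu$, $\ell$ and $T$.

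Since $\hat c\ge c$ and $\hat B^0\ge B^0$, the recursion \eqref{eq:rec} holds with $\hat c$, and $\Phi^0\le\hat B^0$. The comparison and decay steps of Section~\ref{sec:proof} then give
\[
\tfrac12\big(\bar s^T+\mu r^T\big)\le\hat B^T
\le\max\left\{\hat B^0e^{-\mu T/(2\ell)},\frac{8\hat c}{\mu T}\right\}
=\hat B^0e^{-\mu T/(2\ell)}
=\max\left\{B^0e^{-\mu T/(2\ell)},\frac{8c}{\mu T}\right\}.
\]
This is the maximum in \eqref{eq:max}, so \eqref{eq:main} follows as before. \qed

\subsection{Proof of Theorem~\ref{thm:partial}}

Given the messages $\Delta_1,\dots,\Delta_n$ of all workers, the mean of $\Delta_\Sam$ is $\Delta$. For $z\in\R^n$, condition \eqref{eq:eso} says that $\mathrm{Var}\big(\sum_{i\in S}z_i\big)\le\sum_ip_iv_iz_i^2$. Applying this to each coordinate of the vectors $\Delta_i/(np_i)$ gives the sampling inequality of \citet{hr19},
\[
\E\big[\norm{\Delta_\Sam}^2\,\big|\,\Delta_1,\dots,\Delta_n\big]\le\norm{\Delta}^2+\frac1{n^2}\sum_i\frac{v_i}{p_i}\norm{\Delta_i}^2.
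\]
Now use $\E\norm{\Delta_i}^2\le\delta\,\E\norm{g_i}^2$, together with \eqref{eq:moment} and \eqref{eq:local}:
\[
\E\norm{\Delta_\Sam}^2\le\ell(f(x)-\fs)+c+\frac{\delta a_\Sam}{n}\big(2L(f(x)-\fs)+D+\sigma^2\big).
\]
Thus $\Delta_\Sam$ satisfies \eqref{eq:moment} with $2\delta_\Sam L$ in place of $\ell$ and $(\delta_\Sam-1)D+(1+a_\Sam)\delta\sigma^2/n$ in place of $c$. The proofs of Theorems~\ref{thm:main} and~\ref{thm:horizon} apply with these constants. \qed

\subsection{Proof of Theorem~\ref{thm:induced}}

Put $h=x-\cC_1(x)$. Then $\cC(x)-x=\cC_2(h)-h$. Given $h$, this vector has mean zero and second moment at most $(\delta_2-1)\norm{h}^2$. Hence $\E\,\cC(x)=x$ and
\[
\E\norm{\cC(x)}^2\le\big(1+(\delta_2-1)(1-1/\delta_1)\big)\norm{x}^2=\delta\norm{x}^2,
\]
as claimed. \qed

\end{document}
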